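# A subgradient–comparison algorithm for quasiconvex split feasibility problems over equilibrium sets: convergence in the presence of plateaus

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of finding a solution $x$ of a pseudomonotone, paramonotone equilibrium problem in $\mathbb R^n$ such that $F(x)\in Q$. For differentiable quasilinear $F$, the algorithm of Yen, Huyen and Muu converges either to a solution or to an equilibrium that is only stationary for the constraint violation. We replace its gradient step by a random comparison of three values of the violation, and this removes the second possibility. The whole sequence converges almost surely to a solution whenever the violation is quasiconvex, lower semicontinuous, and continuous at some solution. Plateaus of any size are allowed. If there is no solution, the strategy set is bounded and the violation is continuous, then with suitable step sizes the iterates approach the equilibria of least violation. For solvable problems with bounded subgradients, Lipschitz violation and plateaus of width $w$ at most a small multiple of the accuracy $\varepsilon$, we prove an iteration bound in which plateaus cost a factor $\exp(O(nw^2/\varepsilon^2))$. The order of this exponent is optimal for methods that use local information on the violation.

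**Keywords** Nonlinear split feasibility · Equilibria · Quasiconvexity · Comparison oracle · Gaussian isoperimetry

## 1 Introduction

The split feasibility problem of Censor and Elfving [3] asks for a point of a convex set $C$ whose image under a linear map lies in a convex set $Q$. In equilibrium models with joint constraints the map is often nonlinear, and $C$ is known only as the solution set of

$$\text{Find } z\in K:\quad f(z,y)\ge 0\quad\forall y\in K. \tag{EP}$$

Here $K\subseteq\mathbb R^n$ is nonempty, closed and convex. For a map $F$ with values in $\mathbb R^m$, this leads to the problem

$$\text{Find } z\in C:\quad F(z)\in Q. \tag{NSEP}$$

Yen, Huyen and Muu [21] studied (NSEP) when $Q$ is a box and the components of $F$ are quasilinear and continuously differentiable. They combined the subgradient method of Santos and Scheimberg [17] with a normalized gradient step for a quasiconvex function $p\ge0$ measuring the violation of $F(x)\in Q$. By their Theorem 2, the iterates converge either to a solution of (NSEP) or to a point of $C$ that is stationary for $p$. The latter point can be infeasible for an open set of starting points (Example 1 below). The difficulty is most visible on a *plateau*, a region where $p$ is constant and positive.

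Subgradient methods for quasiconvex feasibility and minimization [4,7,8,11] avoid this difficulty by assuming that a nonzero normal to the strict sublevel set is supplied. Inside a plateau, local information does not determine such a normal.

There are also methods that use only values or comparisons; see [6,10,12,13,16]. For our purposes the closest result is that of Scheinberg and Xiong [18]. They minimize a convex preference relation with $\widetilde O(nD^2/\varepsilon^2)$ comparisons, where $D$ is the initial distance to a solution. They assume that there are no plateaus, that the level sets satisfy regularity and growth conditions, and that one can project onto the feasible set.

Our aim is to solve (NSEP) without a stationary alternative, without normals, and without excluding plateaus. Each iteration of our algorithm uses one subgradient of $f(x,\cdot)$, one projection onto $K$, and comparisons among three values of $p$. The algorithm is randomized and may evaluate $p$ outside $K$, where the value $+\infty$ is allowed. On $f$ we keep the conditions used in the proof in [21], including paramonotonicity. For a Borel quasiconvex $p$ that is lower semicontinuous on $K$, we prove the following.

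- If $p$ is continuous at one solution, the whole sequence converges almost surely to a solution (Theorem 2). Differentiability, quasiconcavity, the box structure of $Q$ and the boundedness assumption on the subgradients are not needed.
- If $K$ is bounded, $p$ is upper semicontinuous at its minimizers over $C$, and the comparison steps are asymptotically shorter than the subgradient steps, then the iterates approach these minimizers almost surely. Solvability of (NSEP) is not needed (Theorem 3).
- Suppose that (NSEP) is solvable, the subgradients are bounded, $p$ is finite within distance $\varepsilon$ of $K$, and the plateau width $w$ is at most a small multiple of $\varepsilon$. With parameters tuned to $\varepsilon$ and $D$, an $\varepsilon$-solution is reached with probability at least $2/3$ within $O(n^2D^2\varepsilon^{-2})\exp(O(nw^2/\varepsilon^2))$ iterations (Theorem 4). No method using local information on $p$ can improve the order of the exponent (Theorem 5).

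Section 2 contains two inequalities for Gaussian measure. Section 3 presents the algorithm and proves convergence, and Section 4 treats complexity. Examples, including a jointly constrained Nash model, are given in Section 5.

## 2 Preliminaries

We write $B$ for the open unit ball and $P_K$ for the metric projection onto $K$, which is nonexpansive.

**Lemma 1** ([15]) *Let $V_k,a_k,b_k$ be nonnegative random variables adapted to a filtration $(\mathcal F_k)$. Suppose that $\mathbb E[V_{k+1}\mid\mathcal F_k]\le V_k-a_k+b_k$ and $\sum b_k<\infty$ almost surely. Then almost surely $V_k$ converges and $\sum a_k<\infty$.*

**Definition 1** A function $p:\mathbb R^n\to[0,+\infty]$ is *quasiconvex* if all sets $\{p\le t\}$, or equivalently all sets $\{p<t\}$, are convex. For such a function put

$$\rho_z(x):=\operatorname{dist}\big(z,\{y:p(y)\ge p(x)\}\big).$$

We say that $p$ has *plateau width at most $w$* if

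$$\operatorname{dist}\big(y,\{p<p(y)\}\big)\le w\quad\text{whenever } 0<p(y)<\infty .$$

By definition, $p<p(x)$ on the open ball of radius $\rho_z(x)$ about $z$. Quantities like $\rho_z$ are standard measures of progress in quasiconvex minimization [8,9,18].

Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$, with law $\gamma$ and density $\phi_n$. Let $\Phi$ and $\phi$ be the one-dimensional Gaussian distribution function and density. Put $I=\phi\circ\Phi^{-1}$, with $I(0)=I(1)=0$.

The function $I$ is concave and symmetric about $1/2$, and $I(\theta)\sim\theta\sqrt{2\ln(1/\theta)}$ as $\theta\to0$. Hence, for some absolute constant $c'>0$,

$$I(\theta)\ge\tfrac12\theta(1-\theta),\qquad I(\theta)\ge c'\theta_0\sqrt{\ln(1/\theta_0)},\quad\text{where }\theta_0=\min\{\theta,1-\theta\}. \tag{1}$$

**Theorem 1** (Gaussian isoperimetric inequality [2,20]) *For every Borel set $A$ and every $t>0$,*
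$$\gamma(A+tB)\ge\Phi\big(\Phi^{-1}(\gamma(A))+t\big).$$

The next lemma takes the place of the gradient inequality for quasiconvex functions.

**Lemma 2** *Let $A$ be a convex Borel set containing $a+\varrho B$, where $\varrho\ge0$. Then*

$$\mathbb E\big[\mathbf 1_A(\xi)\big(\langle\xi,a\rangle+n-\|\xi\|^2\big)\big]\ge\varrho\, I(\gamma(A)).$$

*Proof* If $\gamma(A)\in\{0,1\}$, both sides vanish. Otherwise put $A_t=a+(1+t)(A-a)$ for $t\ge0$. For $y\in A$ and $b\in\varrho B$, convexity gives

$$y+tb=a+(1+t)\Big(\frac{y+t(a+b)}{1+t}-a\Big)\in A_t .$$

By a change of variables and Theorem 1,

$$(1+t)^n\int_A\phi_n\big(y+t(y-a)\big)\,dy=\gamma(A_t)\ge\Phi\big(\Phi^{-1}(\gamma(A))+t\varrho\big).$$

Equality holds at $t=0$, so the right derivatives at $0$ satisfy the same inequality. By dominated convergence, the derivative on the left is $\int_A(n-\langle y,y-a\rangle)\,d\gamma(y)$. The derivative on the right is $\varrho I(\gamma(A))$. □

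**Lemma 3** *There is an absolute constant $M\ge2$ such that every Borel set $A$ with $\theta:=\gamma(A)\le\Phi(4\sqrt n)$ satisfies*

$$\mathbb E\big[\mathbf 1_A(\xi)(n-\|\xi\|^2)\big]\le M\sqrt n\,I(\theta).$$

*Proof* We may assume $\theta>0$. The variable $X=\|\xi\|^2-n$ has mean zero, and

$$\ln\mathbb Ee^{\lambda X}=-n\lambda-\tfrac n2\ln(1-2\lambda)\le2n\lambda^2\qquad\text{for all }\lambda\le\tfrac14 .$$

Put $\Lambda=\ln(1/\theta_0)$ and $t=\frac1{16}\sqrt{\Lambda/n}$. For an event $E$ of probability $\theta_0$ and for $\lambda\le1/4$, Jensen's inequality gives
$$\lambda\,\mathbb E[X\mid E]\le\Lambda+2n\lambda^2.$$

If $\theta\le1/2$, take $E=\{\xi\in A\}$ and $\lambda=-t$. If $\theta>1/2$, take $E=\{\xi\notin A\}$ and $\lambda=t$. The second choice is admissible, since $\theta_0\ge\phi(4\sqrt n+1)\ge e^{-16n}$ and so $t\le1/4$.

In both cases the expectation in the statement is at most $\theta_0(\Lambda/t+2nt)\le17\theta_0\sqrt{n\Lambda}$. Now use (1). □

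## 3 Algorithm and its convergence analysis

Let $W\supseteq K$ be open and convex, and let $f:K\times W\to\mathbb R$. We denote the solution sets of (EP) and (NSEP) by $C$ and $S$. The following assumptions are in force from now on.

**(H1)** For $x\in K$, the function $f(x,\cdot)$ is convex and $f(x,x)=0$. For $y\in W$, the function $f(\cdot,y)$ is upper semicontinuous on $K$.

**(H2)** The set $C$ is nonempty. For $z\in C$ and $x\in K$ we have $f(x,z)\le0$, with equality only if $x\in C$.

**(H3)** The function $p:\mathbb R^n\to[0,+\infty]$ is Borel and quasiconvex, and its restriction to $K$ is lower semicontinuous. For $x\in K$, we have $p(x)=0$ if and only if $F(x)\in Q$.

*Remark 1* (i) Assumption (H2) holds if $C\neq\emptyset$ and $f$ is pseudomonotone on $K$ and paramonotone with respect to $C$. These two properties mean that

$$f(x,y)\ge0\Rightarrow f(y,x)\le0\quad(x,y\in K),$$
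$$f(z,x)=f(x,z)=0\Rightarrow x\in C\quad(z\in C,\ x\in K).$$

In [21] pseudomonotonicity is stated only relative to $C$, but Step 3(i) of the proof also applies it with the arguments interchanged. Assumption (H2) is the property obtained in that step.

(ii) Let $Q=Q_1\times\dots\times Q_m$ with nonempty closed intervals $Q_i$. Let each $F_i$ be continuous and quasilinear (quasiconvex and quasiconcave) on an open convex set $U\supseteq K$. Put

$$p(x)=\max_i\operatorname{dist}(F_i(x),Q_i)\quad(x\in U),\qquad p(x)=+\infty\quad(x\notin U).$$

The preimage of an interval under $F_i$ is convex. Hence (H3) holds, and $p$ is continuous at every point of $K$. This covers the constraints of [21], whose merit function is $p^2$.

For $x\in K$ and $\nu\ge0$ let

$$\partial_2^\nu f(x,x)=\{g:\langle g,y-x\rangle\le f(x,y)+\nu\ \ \forall y\in W\}.$$

This set is nonempty by (H1).

**Lemma 4**

(i) *The function $f$ is upper semicontinuous on $K\times W$, and $C$ is closed.*

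(ii) *The sets $\partial_2^\nu f(x,x)$ are uniformly bounded when $x\in K$ and $\nu$ range over bounded sets.*

(iii) *Let $x_j\in K$ and $z_j\in C$ satisfy $x_j\to\bar x$, $z_j\to\bar z$ and $|f(x_j,z_j)|+\rho_{z_j}(x_j)\to0$. If $p$ is upper semicontinuous at $\bar z$, then $\bar x\in C$ and $p(\bar x)\le p(\bar z)$.*

*Proof* (i) Let $(x_j,y_j)\to(x,y)$ in $K\times W$. Take a cube in $W$ centred at $y$, with vertices $a_i$. For large $j$, convexity gives $f(x_j,y_j)\le\max_if(x_j,a_i)$. Thus $\limsup f(x_j,y_j)\le\max_if(x,a_i)$. As the cube shrinks, the right side tends to $f(x,y)$ by continuity of $f(x,\cdot)$. The set $C$ is an intersection of closed sets by (H1).

(ii) Let $K_0\subseteq K$ be compact, and choose $t>0$ with $K_0+t\bar B\subseteq W$. By (i), $f$ has a finite upper bound $b$ on $K_0\times(K_0+t\bar B)$. For $x\in K_0$ and $0\ne g\in\partial_2^\nu f(x,x)$, the choice $y=x+tg/\|g\|$ gives $t\|g\|\le b+\nu$.

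(iii) By (i), $\bar z\in C$ and $f(\bar x,\bar z)\ge0$. So $\bar x\in C$ by (H2). Since $\rho_{z_j}(x_j)\to0$, there are points $y_j\to\bar z$ with $p(y_j)\ge p(x_j)$. Hence
$$p(\bar x)\le\liminf p(x_j)\le\limsup p(y_j)\le p(\bar z).\qquad\square$$

**Algorithm 1**

Choose $\delta,\kappa>0$, sequences $\{\beta_k\}$ and $\{\lambda_k\}$, and a bounded sequence $\nu_k\ge0$ such that

$$0<\lambda_k\le\beta_k,\quad\kappa\lambda_k\le\tfrac12,\quad\sum\lambda_k=\infty,\quad\sum\beta_k^2<\infty,\quad\sum\beta_k\nu_k<\infty. \tag{2}$$

**Step 0.** Choose $x_1\in K$ and $\sigma_1>0$.

**Iteration $k$.**

1. Take $g_k\in\partial_2^{\nu_k}f(x_k,x_k)$ and put $\alpha_k=\beta_k/\max\{\delta,\|g_k\|\}$.
2. Draw $r_k$ uniformly from $[\frac12,1]$, and draw $u_k,v_k$ from the law of $\xi/\sqrt n$. The draws are independent of each other and of the past. If $\|v_k\|>4$, reset $v_k$ to $0$.
3. Put $\ell_k=\max\{p(x_k),\,p(x_k+r_k\sigma_kv_k)\}$. Set $s_k=1$ if $p(x_k+r_k\sigma_ku_k)<\ell_k$, and $s_k=0$ otherwise.
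4. Compute
$$x_{k+1}=P_K(x_k-\alpha_kg_k+\lambda_ks_ku_k),\qquad\sigma_{k+1}=(1-\kappa\lambda_ks_k)\,\sigma_k .$$

*Remark 2* One admissible choice is $\beta_k=k^{-2/3}$, $\lambda_k=1/k$, $\nu_k=0$ and $\kappa=1/2$. Step 1 comes from [17], and moving towards a better Gaussian sample is the basic idea of evolution strategies [6,12]. The usual success rules shrink the sampling radius after a failure. Here it shrinks only after a success, so it does not decay while the method waits on a plateau.

We assume that $g_k$ is selected measurably. Let $\mathcal F_k$ contain everything determined before the draws of iteration $k$, including $g_k$. Put

$$\theta_k=\mathbb P(s_k=1\mid\mathcal F_k,r_k,v_k),\qquad q_k=\mathbb E[\theta_k\mid\mathcal F_k],$$
$$J_k=\mathbb E[I(\theta_k)\mid\mathcal F_k],\qquad h_k=\mathbb E[s_ku_k\mid\mathcal F_k].$$

The quantities $q_k$, $J_k$ and $h_k$ are deterministic Borel functions of $(x_k,\sigma_k)$.

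**Lemma 5**

(i) *We have $J_k\ge c_nq_k$, where $c_n=\phi(4\sqrt n)/\Phi(4\sqrt n)$.*

(ii) *If $p(z)=0$ or $\rho_z(x_k)>0$, then*
$$\langle h_k,z-x_k\rangle\ge\frac{\rho_z(x_k)J_k}{\sqrt n}-\sigma_k\min\Big\{q_k,\frac{MJ_k}{\sqrt n}\Big\}.$$

*Proof* Condition on $\mathcal F_k$, $r_k$ and $v_k$, and put $\tau=r_k\sigma_k$. The set
$$A=\{y:p(x_k+\tau y/\sqrt n)<\ell_k\}$$
is convex, and $\gamma(A)=\theta_k$.

(i) The set $A$ omits at least one of the points $0$ and $\sqrt n\,v_k$, both of norm at most $4\sqrt n$. By separation, $A$ lies in a half-space $\{y:\langle e,y\rangle\le4\sqrt n\}$ with $\|e\|=1$. Thus $\theta_k\le\Phi(4\sqrt n)$. Concavity of $I$ gives $I(\theta_k)\ge c_n\theta_k$, and we average over $r_k,v_k$.

(ii) Suppose first that $\ell_k>0$. Then $p(z)<\ell_k$, and $A$ contains $a+\varrho B$ with $a=\sqrt n(z-x_k)/\tau$ and $\varrho=\sqrt n\,\rho_z(x_k)/\tau$. Multiplying the inequality of Lemma 2 by $\tau/n$ gives

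$$\mathbb E[s_k\langle u_k,z-x_k\rangle\mid\mathcal F_k,r_k,v_k]\ge\frac{\rho_z(x_k)I(\theta_k)}{\sqrt n}-\frac\tau n\int_A(n-\|y\|^2)\,d\gamma(y).$$

If $\ell_k=0$, then $A$ is empty and this inequality is trivial. The subtracted term is at most $\sigma_k\theta_k$. By Lemma 3 it is also at most $\sigma_kMI(\theta_k)/\sqrt n$. Averaging over $r_k,v_k$ finishes the proof. □

**Lemma 6** *For every $z\in C$,*

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2\alpha_k|f(x_k,z)|-2\lambda_ks_k\langle u_k,z-x_k\rangle+E_k,$$

*where $E_k=2\beta_k^2(1+\|u_k\|^2)+2\beta_k\nu_k/\delta$. Moreover, $\mathbb E[E_k\mid\mathcal F_k]=4\beta_k^2+2\beta_k\nu_k/\delta$, and $\sum E_k<\infty$ almost surely.*

*Proof* Since $P_K$ is nonexpansive, $\|x_{k+1}-z\|^2$ is at most

$$\|x_k-z\|^2+2\alpha_k\langle g_k,z-x_k\rangle-2\lambda_ks_k\langle u_k,z-x_k\rangle+\|\lambda_ks_ku_k-\alpha_kg_k\|^2 .$$

By (H2), $\langle g_k,z-x_k\rangle\le-|f(x_k,z)|+\nu_k$. The inequality now follows from $\alpha_k\le\beta_k/\delta$, $\alpha_k\|g_k\|\le\beta_k$ and $\lambda_k\le\beta_k$. The last two assertions follow from $\mathbb E\|u_k\|^2=1$ and (2). □

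The next lemma shows what the radius rule achieves. The errors in Lemma 5 are summable, and yet the method cannot stall on a plateau.

**Lemma 7** *Almost surely, both of the following hold.*

(i) $\sum\lambda_k\sigma_kq_k<\infty$.

(ii) *If $\sum\lambda_kq_k<\infty$, then $\sum_{k\in\mathcal K(R,\varrho)}\lambda_k<\infty$ for all $R,\varrho>0$, where*
$$\mathcal K(R,\varrho)=\{k:\ \rho_z(x_k)\ge\varrho\text{ for some }z\text{ with }\|z-x_k\|\le R\}.$$

*Proof* (i) Since $\kappa\lambda_k\sigma_ks_k=\sigma_k-\sigma_{k+1}$, we have
$$\mathbb E\sum\lambda_k\sigma_kq_k=\mathbb E\sum\lambda_k\sigma_ks_k\le\sigma_1/\kappa.$$

(ii) The partial sums of $\sum\lambda_k(s_k-q_k)$ form an $L^2$-bounded martingale, so they converge almost surely. Fix a path on which they converge and $\sum\lambda_kq_k<\infty$. Then $\sum\lambda_ks_k<\infty$. Since $1-t\ge e^{-2t}$ on $[0,\frac12]$,

$$\sigma_k\ge\underline\sigma:=\sigma_1\exp\Big(-2\kappa\sum_j\lambda_js_j\Big)>0\quad\forall k.$$

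Let $k\in\mathcal K(R,\varrho)$, with corresponding point $z$. On $z+\varrho B$ we have $p<p(x_k)\le\ell_k$, so every sample in this ball is a success.

The density of $\tau\xi/\sqrt n$ has a positive lower bound on $(R+\varrho)B$, uniformly in $\tau\in[\underline\sigma/2,\sigma_1]$. Hence $q_k$ is bounded away from zero on $\mathcal K(R,\varrho)$, and the claim follows. □

We can now state the main result.

**Theorem 2** *Assume (H1)–(H3), and suppose that (NSEP) has a solution $z^*$ at which $p$ is continuous. Then, for every $x_1\in K$, the sequence $\{x_k\}$ of Algorithm 1 converges almost surely to a solution of (NSEP).*

*Remark 3* In the setting of Remark 1(ii) the continuity condition is automatic, so it is enough that $S\ne\emptyset$.

*Proof* The proof has three steps.

**Step 1: the distances to solutions converge.** Let $z\in S$. By Lemmas 5 and 6,

$$\begin{aligned}\mathbb E[\|x_{k+1}-z\|^2\mid\mathcal F_k]\le{}&\|x_k-z\|^2-2\alpha_k|f(x_k,z)|-\frac{2c_n}{\sqrt n}\lambda_kq_k\rho_z(x_k)\\&+2\lambda_k\sigma_kq_k+\mathbb E[E_k\mid\mathcal F_k].\end{aligned}$$

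The terms in the second line are almost surely summable, by Lemma 7(i) and (2). As in [5], we apply Lemma 1 to every point of a countable dense subset of $S$ containing $z^*$.

From now on, fix a path on which all these conclusions hold, together with those of Lemma 7. For $z\in S$ and $z'$ in the dense subset,
$$\limsup\|x_k-z\|-\liminf\|x_k-z\|\le2\|z-z'\|.$$
Hence $\|x_k-z\|$ converges for every $z\in S$.

In particular $\{x_k\}$ is bounded, and so is $\{g_k\}$ by Lemma 4(ii). Thus $\alpha_k/\lambda_k$ is bounded away from zero. The summability part of Lemma 1 now gives

$$\sum\lambda_k|f(x_k,z^*)|<\infty,\qquad\sum\lambda_kq_k\rho_{z^*}(x_k)<\infty. \tag{3}$$

**Step 2: both residuals vanish along a subsequence.** We claim that

$$\liminf_{k\to\infty}\big(|f(x_k,z^*)|+\rho_{z^*}(x_k)\big)=0. \tag{4}$$

Suppose instead that the expression in brackets is at least $2\varrho>0$ for all large $k$. Since $q_k\le1$, (3) yields $\sum\lambda_kq_k<\infty$.

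By Lemma 7(ii) and the boundedness of $\{x_k\}$, the sum of $\lambda_k$ over the indices with $\rho_{z^*}(x_k)\ge\varrho$ is finite. By (3), so is the sum over the indices with $|f(x_k,z^*)|\ge\varrho$. Every large index is of one of these two kinds. This contradicts $\sum\lambda_k=\infty$.

**Step 3: the whole sequence converges.** Take a subsequence that realizes (4) and converges to some $\bar x$. By Lemma 4(iii), $\bar x\in C$ and $p(\bar x)\le p(z^*)=0$. So $\bar x\in S$. By Step 1, $\|x_k-\bar x\|$ converges, and its limit must be $0$. □

When (NSEP) has no solution, it is natural to look for an equilibrium of least violation, that is, a point of

$$S^*:=\operatorname*{argmin}_{x\in C}\,p(x).$$

The same algorithm does this if the comparison steps are asymptotically shorter than the subgradient steps. This separation of step sizes is a familiar device in bilevel optimization [19].

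**Theorem 3** *Assume (H1)–(H3). Suppose that $K$ is bounded, that $p$ is upper semicontinuous at every point of $S^*$, and that $\lambda_k/\beta_k\to0$. Then $\operatorname{dist}(x_k,S^*)\to0$ almost surely, whether or not (NSEP) is solvable.*

*Proof* The set $C$ is compact and $p$ is lower semicontinuous on it, so $S^*$ is nonempty and compact. Let $z_k\in S^*$ be a measurably selected nearest point to $x_k$, and put $d_k=\|x_k-z_k\|$. By Lemma 4(ii), $\alpha_k\ge b\beta_k$ for some constant $b>0$.

**Step 1: a recursion along paths.** Lemma 6 with $z=z_k$ gives

$$d_{k+1}^2\le d_k^2-\Delta_k+\zeta_k, \tag{5}$$

where

$$\Delta_k=2\alpha_k|f(x_k,z_k)|+2\lambda_k\big(\langle h_k,z_k-x_k\rangle+\sigma_kq_k\big),$$
$$\zeta_k=E_k+2\lambda_k\sigma_kq_k-2\lambda_k\langle s_ku_k-h_k,z_k-x_k\rangle .$$

The last term of $\zeta_k$ is a martingale difference with second moment at most $4\lambda_k^2(\operatorname{diam}K)^2$. Together with Lemmas 6 and 7(i), this shows that $\sum\zeta_k$ converges almost surely. Also $\|x_{k+1}-x_k\|^2\le E_k\to0$ almost surely.

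Fix a path on which these facts and Lemma 7 hold, and fix $\eta>0$.

**Step 2: the drift away from $S^*$.** There is $\varrho>0$ such that

$$x\in K,\quad\operatorname{dist}(x,S^*)\ge\eta,\quad z\in S^*\quad\Longrightarrow\quad|f(x,z)|\ge\varrho\ \text{ or }\ \rho_z(x)\ge\varrho .$$

Otherwise, compactness and Lemma 4(iii) would produce a point of $S^*$ at distance at least $\eta$ from $S^*$.

So every large $k$ with $d_k\ge\eta$ falls into one of two cases.

- *Case 1:* $|f(x_k,z_k)|\ge\varrho$. Since $\|h_k\|\le1$ and $\lambda_k/\beta_k\to0$, we have $\Delta_k\ge2b\varrho\beta_k-2\lambda_k\operatorname{diam}K\ge\lambda_k$.
- *Case 2:* $\rho_{z_k}(x_k)\ge\varrho$. Lemma 5 gives $\Delta_k\ge2c_nn^{-1/2}\varrho\,\lambda_kq_k$.

In both cases $\Delta_k\ge0$.

**Step 3: $d_k<\eta$ infinitely often.** If not, (5) gives $\sum\Delta_k<\infty$. By Step 2, $\sum\lambda_kq_k<\infty$, and the sum of $\lambda_k$ over the indices in Case 1 is finite. By Lemma 7(ii), the sum over the indices in Case 2 is finite too. This contradicts (2).

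**Step 4: conclusion.** For a large $k$ with $d_k\ge\eta$, let $j<k$ be the last index with $d_j<\eta$. By Step 3, $j\to\infty$ as $k\to\infty$. By (5) and Step 2,

$$d_k^2\le(\eta+\|x_{j+1}-x_j\|)^2+\sum_{i=j+1}^{k-1}\zeta_i .$$

The right side tends to $\eta^2$. Hence $\limsup d_k\le\eta$, and $\eta$ was arbitrary. □

## 4 Complexity in the presence of plateaus

Fix $z\in S$. We call $x\in K$ an *$\varepsilon$-solution* (relative to $z$) if

$$|f(x,z)|<\delta\varepsilon\quad\text{and}\quad\rho_z(x)<\varepsilon .$$

By (H2), $|f(x,z)|$ vanishes exactly on $C$. When $f(x,y)=\varphi(y)-\varphi(x)$, it is the optimality gap for $\varphi$. If $p$ is $L$-Lipschitz on $z+\varepsilon B$, the second condition implies $p(x)\le L\varepsilon$.

We first bound $J_k$ from below. The random factor $r_k$ is included in the algorithm for this purpose.

**Lemma 8** *There is an absolute constant $c\in(0,1]$ with the following property. Suppose that $p(x_k)>0$, that $p$ is finite on $x_k+4\sigma_k\bar B$, and that $p$ has plateau width at most $w\le\sigma_k/2$. Then*

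$$J_k\ge\frac c{\sqrt n}\exp\Big(-\frac{32nw^2}{\sigma_k^2}\Big).$$

*Proof* We condition on $\mathcal F_k$ throughout. Put
$$\tilde p(y)=p(x_k+\sigma_ky/\sqrt n),\qquad\omega=w\sqrt n/\sigma_k\le\sqrt n/2.$$
Then $\tilde p$ has plateau width at most $\omega$.

The convex set $\{\tilde p<\tilde p(0)\}$ omits $0$, so $r\xi$ belongs to it with probability at most $1/2$, for every $r>0$. Also $\mathbb P(\|\xi\|>4\sqrt n)\le1/16$ by Markov's inequality.

**Step 1: a bound from one sublevel set.** Let $H$ be a set of the form $\{\tilde p<t\}$ or $\{\tilde p\le t\}$. Fix $r\in[\frac12,1]$ and put

$$a=\mathbb P(r\xi\in H),\qquad E=\{y:ry\notin H,\ \|y\|\le4\sqrt n\},\qquad b=\gamma(E).$$

We claim that

$$\mathbb E[I(\theta_k)\mid r_k=r]\ge ab^2/8. \tag{6}$$

Let $\xi'$ be the value of $\sqrt n\,v_k$ before any reset, and let $\xi$ be independent of $\xi'$. If $\xi'\in E$, no reset occurs and $\ell_k$ exceeds every value of $\tilde p$ on $H$. Thus $\theta_k\ge a$. Moreover,

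$$\begin{aligned}1-\theta_k&=\min\big\{\mathbb P(\tilde p(r\xi)\ge\tilde p(0)),\ \mathbb P(\tilde p(r\xi)\ge\tilde p(r\xi')\mid\xi')\big\}\\&\ge\tfrac12\,\mathbb P(\tilde p(r\xi)\ge\tilde p(r\xi')\mid\xi').\end{aligned}$$

By symmetry, the event that $\xi,\xi'\in E$ and $\tilde p(r\xi)\ge\tilde p(r\xi')$ has probability at least $b^2/2$. The first inequality in (1) now gives (6).

**Step 2: the median level.** Let $t=\sup\{t'\ge0:\gamma(\{\tilde p<t'\})\le\frac12\}$. Then $t\ge\tilde p(0)>0$. Also $t<\infty$, because $\tilde p$ is finite on a set of Gaussian measure at least $15/16$.

The convex sets $G=\{\tilde p<t\}$ and $G^+=\{\tilde p\le t\}$ satisfy

$$\gamma(G)\le\tfrac12\le\gamma(G^+),\qquad0\in G^+,\qquad G^+\subseteq\bar G+\omega\bar B .$$

*Case 1: $\sup_{y\in G^+}\langle e,y\rangle<2\omega$ for some unit vector $e$.* Take $H=G^+$ and any $r\in[\frac12,1]$. Since $rG^+\subseteq G^+$, we have $a\ge\frac12$.

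Consider the points $y$ with $4\omega\le\langle e,y\rangle\le4\omega+1$ whose component orthogonal to $e$ has squared norm at most $2n$. They satisfy $ry\notin G^+$ and $\|y\|^2\le11n$, so they lie in $E$. Hence $b\ge\frac12\phi(4\omega+1)$. Since $(4\omega+1)^2\le32\omega^2+2$, the lemma follows from (6).

*Case 2: $\sup_{y\in G^+}\langle e,y\rangle\ge2\omega$ for every unit vector $e$.* Then for every such $e$,

$$\sup_{y\in G}\langle e,y\rangle\ge\sup_{y\in G^+}\langle e,y\rangle-\omega\ge\tfrac12\sup_{y\in G^+}\langle e,y\rangle .$$

Therefore $G^+\subseteq2\bar G$. Boundaries of convex sets are null, so the function $\psi(r)=\mathbb P(r\xi\in G)$ satisfies $\psi(\frac12)\ge\frac12\ge\psi(1)$. Differentiating the density of $r\xi$ gives

$$|\psi'(r)|=\frac1r\big|\operatorname{Cov}\big(\mathbf 1_G(r\xi),\|\xi\|^2\big)\big|\le\sqrt{2n}\qquad(\tfrac12\le r\le1).$$

Thus $\psi$ takes the value $\frac12$, and $\frac14\le\psi\le\frac34$ on a subinterval of $[\frac12,1]$ of length $1/(4\sqrt{2n})$. For $r$ in this subinterval, (6) applies with $H=G$, $a\ge\frac14$ and $b\ge\frac3{16}$. Integrating over $r$ shows that $J_k$ is at least an absolute constant times $n^{-1/2}$. □

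**Theorem 4** *Assume (H1)–(H3), and let $M$ and $c$ be the absolute constants of Lemmas 3 and 8. Let $z\in S$, $\|x_1-z\|\le D$ and $0<\varepsilon\le D$. Suppose that*

(a) *$\|g\|\le\delta$ for all $x\in K$ and $g\in\partial_2^0f(x,x)$;*

(b) *$p$ is finite on $K+\varepsilon\bar B$ and has plateau width at most $w\le\varepsilon/(8M)$.*

*Run $N$ iterations of Algorithm 1 with*
$$\beta_k=\lambda_k=\frac D{\sqrt N},\qquad\nu_k=0,\qquad\kappa=\frac1{2D\sqrt N},\qquad\sigma_1=\frac\varepsilon{2M}.$$

*Then the probability that none of $x_1,\dots,x_N$ is an $\varepsilon$-solution is at most*

$$\frac{5nD}{c\,\varepsilon\sqrt N}\exp\Big(\frac{512M^2nw^2}{\varepsilon^2}\Big).$$

*Proof* Write $\beta=D/\sqrt N$, so that $\alpha_k=\beta/\delta$. Since $\kappa\lambda_k=1/(2N)$, we have
$$\frac{\varepsilon}{4M}\le\sigma_k\le\frac{\varepsilon}{2M}\qquad(k\le N).$$
In particular $w\le\sigma_k/2$ and $4\sigma_k\le\varepsilon$. Put

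$$\mu=\frac{c\,\varepsilon}{2n}\exp\Big(-\frac{512M^2nw^2}{\varepsilon^2}\Big)\le\frac\varepsilon2 .$$

We claim that, whenever $x_k$ is not an $\varepsilon$-solution,

$$|f(x_k,z)|/\delta+\langle h_k,z-x_k\rangle\ge\mu. \tag{7}$$

If $\rho_z(x_k)\ge\varepsilon$, then $p(x_k)>0$, and Lemmas 5 and 8 give
$$\langle h_k,z-x_k\rangle\ge(\varepsilon-M\sigma_k)J_k/\sqrt n\ge\mu.$$
If $|f(x_k,z)|\ge\delta\varepsilon$, then by Lemma 5 the left side of (7) is at least $\varepsilon-\sigma_k\ge\mu$. This proves the claim.

Let $T$ be the first index of an $\varepsilon$-solution. On the event $\{T>k\}\in\mathcal F_k$, Lemma 6 and (7) give

$$\mathbb E[\|x_{k+1}-z\|^2\mid\mathcal F_k]-\|x_k-z\|^2\le-2\beta\mu+4\beta^2 .$$

Multiply by $\mathbf 1_{\{T>k\}}$, take expectations and sum over $k\le N$. The left side telescopes to $\mathbb E\|x_{\min\{T,N+1\}}-z\|^2-\|x_1-z\|^2$, which is at least $-D^2$. Hence
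$$2\beta\mu N\,\mathbb P(T>N)\le D^2+4N\beta^2=5D^2,$$
which is the stated bound. □

The exponential factor cannot be avoided, even if derivatives of $p$ are available. A *local query* at $x\in\mathbb R^n$ may return any information on $p$, provided that two functions which agree near $x$ receive the same answer. Values and gradients are examples. The construction below hides a direction by concentration of measure, a standard device in oracle lower bounds; compare [14].

**Theorem 5** *Let $n\ge2$, $0<w\le\varepsilon$, $K=3\varepsilon\bar B$ and $f\equiv0$. Consider any randomized algorithm that makes at most $N$ adaptive local queries to $p$ and outputs a point $\hat x$. There is a $1$-Lipschitz quasiconvex function $p\ge0$, with a zero in $K$ and plateau width at most $w$, for which*

$$\mathbb P\big(p(\hat x)\le\varepsilon\big)\le2(N+1)\exp\Big(-\frac{nw^2}{7200\,\varepsilon^2}\Big).$$

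*Proof* Put $w'=w/6$ and $\chi(t)=\operatorname{sign}(t)\max\{|t|-w',0\}$. For a unit vector $a$ define

$$p_a(x)=\max\{0,\ \|x\|-3\varepsilon,\ 2\varepsilon-\chi(\langle a,x\rangle)\}.$$

This function is $1$-Lipschitz and quasiconvex, and it vanishes at $z=3\varepsilon a\in K$.

**Step 1: the plateau width.** Let $t=p_a(y)>0$, and put $y_\lambda=y+\lambda(z-y)$ for $0<\lambda\le1$. Then $\|y_\lambda\|-3\varepsilon\le(1-\lambda)t<t$.

Suppose $t\ne2\varepsilon$. The third term in $p_a(y)$ is either below $t$, or equal to $t$ and strictly decreasing as $y$ starts to move towards $z$. So $p_a(y_\lambda)<t$ for all small $\lambda$.

Suppose $t=2\varepsilon$. Then $\|y\|\le5\varepsilon$ and $\langle a,y\rangle\ge-w'$. For $\lambda=2w'/(3\varepsilon)$ we get $\langle a,y_\lambda\rangle>w'$, and hence $p_a(y_\lambda)<t$. Also $\|y_\lambda-y\|\le8\varepsilon\lambda<w$.

**Step 2: most queries reveal nothing.** Put $p_0(x)=\max\{\|x\|-3\varepsilon,2\varepsilon\}$ and $\vartheta=w/(60\varepsilon)$. If $x=0$ or $|\langle a,x\rangle|<\vartheta\|x\|$, then $p_a=p_0$ near $x$. For $\|x\|\le10\varepsilon$ this holds because $|\langle a,x\rangle|<w'$. For $\|x\|>10\varepsilon$ it holds because $2\varepsilon+|\langle a,x\rangle|<\|x\|-3\varepsilon$.

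Let $a$ be uniform on the unit sphere. For fixed $x\ne0$, the spherical cap estimate [1] gives
$$\mathbb P(|\langle a,x\rangle|\ge\vartheta\|x\|)\le2e^{-n\vartheta^2/2}.$$

Fix the random seed of the algorithm and run it on $p_0$. Its queries and output are at most $N+1$ points, none depending on $a$. Except with probability $2(N+1)e^{-n\vartheta^2/2}$, the functions $p_a$ and $p_0$ agree near all of them. In that event the two runs coincide, and $p_a(\hat x)\ge2\varepsilon$. Averaging over the seed shows that some $a$ has the required property. □

*Remark 4* Consider $f\equiv0$, $1$-Lipschitz $p$, a fixed ratio $D/\varepsilon\ge3$, and $w\le\varepsilon/(8M)$. One can then output the iterate with the smallest value of $p$. By Theorems 4 and 5, the number of queries needed to reach $p\le\varepsilon$ with probability $2/3$ is $\exp(\Theta(nw^2/\varepsilon^2))$, up to a factor polynomial in $n$. It is therefore polynomial in $n$ exactly when $w=O(\varepsilon\sqrt{(\ln n)/n})$. We do not claim that the polynomial factor in Theorem 4 is optimal.

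## 5 Examples

**Example 1** (The stationary alternative occurs) Let $K=[-2,2]$, $f\equiv0$, $F(x)=\max\{x,0\}^2$ and $Q=[1,\infty)$. The hypotheses of [21, Theorem 2] hold, and $S=[1,2]$. Since $F'=0$ on $[-2,0]$, the algorithm of [21] with exact subgradients never leaves a starting point in that interval. By Theorem 2, Algorithm 1 converges almost surely to a point of $[1,2]$ from every start.

**Example 2** (Jointly constrained Nash equilibria) In the electricity model of [21], the share of production of type $i$ is
$$F_i(x)=\frac{\sum_{j\in I_i}x_j}{\sum_jx_j},$$
where $I_i$ is the set of plants of that type. Let $K$ be a compact box in $U=\{x:\sum_jx_j>0\}$, and suppose that the Nikaido–Isoda bifunction satisfies (H1) and (H2).

The map $F$ sends each segment $[x,y]\subset U$ into the segment $[F(x),F(y)]$. Hence, for any nonempty closed convex set $Q$, the function $p=\operatorname{dist}(F(\cdot),Q)$, extended by $+\infty$ outside $U$, satisfies (H3) and is continuous on $U$.

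This allows constraints that couple the shares, such as a cap on the concentration index $\sum_iF_i(x)^2$. If some equilibrium meets the cap, Theorem 2 gives convergence to such an equilibrium. If none does and $\lambda_k/\beta_k\to0$, the iterates approach the equilibria whose shares are closest to $Q$, by Theorem 3.

**Example 3** (A yes-or-no constraint) Suppose that $\Omega=F^{-1}(Q)$ is closed and convex, and that we can only test membership in it. Put $p=0$ on $\Omega$ and $p=1$ elsewhere, so that the whole infeasible region is one plateau. Theorem 2 applies as soon as $C$ meets the interior of $\Omega$. No point of $\Omega$ needs to be known in advance.

## 6 Conclusion

We have combined the projected subgradient step with a Gaussian comparison step whose radius shrinks only on success. Under (H1)–(H3) and continuity of the violation at one solution, this removes the stationary alternative from the theorem of Yen, Huyen and Muu and extends it to nondifferentiable quasiconvex constraints. On bounded strategy sets, under the conditions of Theorem 3, it also handles inconsistent constraints. There we prove convergence to the set of best equilibria, and not to a single point. For plateaus that are narrow compared with the target accuracy, the exponent in the iteration bound has the optimal order.

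## References

1. Ball, K.: An elementary introduction to modern convex geometry. In: Flavors of Geometry, pp. 1–58. Cambridge University Press (1997)
2. Borell, C.: The Brunn–Minkowski inequality in Gauss space. Invent. Math. **30**, 207–216 (1975)
3. Censor, Y., Elfving, T.: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221–239 (1994)
4. Censor, Y., Segal, A.: Algorithms for the quasiconvex feasibility problem. J. Comput. Appl. Math. **185**, 34–50 (2006)
5. Combettes, P.L., Pesquet, J.-C.: Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. SIAM J. Optim. **25**, 1221–1248 (2015)
6. Glasmachers, T.: Global convergence of the (1+1) evolution strategy to a critical point. Evol. Comput. **28**, 27–53 (2020)
7. Hishinuma, K., Iiduka, H.: Fixed point quasiconvex subgradient method. Eur. J. Oper. Res. **282**, 428–437 (2020)
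8. Kiwiel, K.C.: Convergence and efficiency of subgradient methods for quasiconvex minimization. Math. Program. **90**, 1–25 (2001)
9. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer (2004)
10. Nesterov, Y., Spokoiny, V.: Random gradient-free minimization of convex functions. Found. Comput. Math. **17**, 527–566 (2017)
11. Nimana, N., Farajzadeh, A.P., Petrot, N.: Adaptive subgradient method for the split quasi-convex feasibility problems. Optimization **65**, 1885–1898 (2016)
12. Ollivier, Y., Arnold, L., Auger, A., Hansen, N.: Information-geometric optimization algorithms: a unifying picture via invariance principles. J. Mach. Learn. Res. **18**, 1–65 (2017)
13. Richtárik, P., Mahran, A.: Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533 (2026)
14. Risteski, A., Li, Y.: Algorithms and matching lower bounds for approximately-convex optimization. Adv. Neural Inf. Process. Syst. **29** (2016)
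15. Robbins, H., Siegmund, D.: A convergence theorem for non negative almost supermartingales and some applications. In: Optimizing Methods in Statistics, pp. 233–257. Academic Press (1971)
16. Saha, A., Koren, T., Mansour, Y.: Dueling convex optimization. In: Proceedings of the 38th International Conference on Machine Learning (2021)
17. Santos, P., Scheimberg, S.: An inexact subgradient algorithm for equilibrium problems. Comput. Appl. Math. **30**, 91–107 (2011)
18. Scheinberg, K., Xiong, Z.: Function-free optimization via comparison oracles. arXiv:2604.26867 (2026)
19. Solodov, M.: An explicit descent method for bilevel convex optimization. J. Convex Anal. **14**, 227–237 (2007)
20. Sudakov, V.N., Tsirel'son, B.S.: Extremal properties of half-spaces for spherically invariant measures. J. Soviet Math. **9**, 9–18 (1978)
21. Yen, L.H., Huyen, N.T.T., Muu, L.D.: A subgradient algorithm for a class of nonlinear split feasibility problems: application to jointly constrained Nash equilibrium models. J. Glob. Optim. **73**, 849–868 (2019)
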